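\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Maximin tests and confidence regions for ordered means}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent $k$-variate observations whose mean satisfies $\mu_1\leq\cdots\leq\mu_k$. We ask how small a departure from equality can be detected, or excluded, by any procedure. We work in the Gaussian experiment that governs likelihood and empirical likelihood ratios near the boundary. For independent coordinates with arbitrary variances, possibly sharing a subject effect, we determine the maximin power as the effective number of means grows, and we construct one test that attains it at every separation. With equal variances, the maximin power at noncentrality $\lambda$ is $\Phi\{\lambda(c_*/\log k)^{1/2}-z_{1-\alpha}\}+o(1)$ for an explicit constant $c_*\approx1.786$. The chi-bar-square test is not asymptotically maximin: it needs about $2.31$ times as many observations. The optimal test has an empirical likelihood version that uses only scalar contrasts, and it yields confidence regions that exclude large effects as sharply as possible when the means are equal. For an arbitrary order and covariance matrix, and indeed for every closed convex cone, a single variational quantity gives the minimax separation up to constants depending only on the error probabilities. This follows from a converse to the second-moment method that holds for every set of Gaussian mean alternatives.
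\end{abstract}

\section{Introduction}

An order restriction is imposed in the hope of drawing sharper conclusions from the same data. In a dose--response study or a series of repeated measurements, the first question is usually whether ordered means differ at all, and the second is how large the differences could be. The standard tool is the likelihood ratio of Bartholomew (1959), with its chi-bar-square null law; see Barlow et al.\ (1972) and Robertson, Wright and Dykstra (1988).

Empirical likelihood (EL) carries this method over to unspecified distributions (Owen, 1990; El Barmi, 1996). For two ordered means, Garg (2026) reduces the EL equality test to a scalar problem for paired differences, derives its local power, and studies confidence regions along sequences that approach the boundary. With two means the local problem is one-sided and one-dimensional, so the power of that test cannot be improved. With more means there is no uniformly most powerful test. Correct calibration then says nothing about whether the information in the ordering has been fully used.

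The classical way to pose this question is to ask for the test with the largest minimum power at a given distance from equality. Abelson and Tukey (1963) and Schaafsma and Smid (1966) solved the problem among tests based on one contrast. Van Zwet and Oosterhoff (1967) studied unrestricted optimality for combinations of two one-sided statistics. The closest modern work is that of Wei, Wainwright and Guntuboyina (2019). They determined, up to constants, the separation that the likelihood ratio test needs against any convex cone. They showed that for the simple order with equal weights its noncentrality, of order $(\log k)^{1/2}$, is rate optimal, and that for some other cones it is not. Their general lower bound is not sharp for the orthant or the monotone cone, which they treat separately. Han, Sen and Shen (2022) obtained asymptotically exact power formulas for the likelihood ratio test itself. To our knowledge, neither the maximin power for ordered means nor the minimax rate for a general cone has been determined.

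Both turn out to be governed by one quantity. After standardization, the observation is $Y\sim N_d(\theta,I)$, the null hypothesis is $\theta=0$, and the restriction is a cone $K$. Put
\begin{equation}\label{eq:kappa}
\kappa=\kappa(K)=\sup_\nu
\frac{\int\|\eta\|^2\,\nu(d\eta)}
{\left\{\iint(e^{\ip{\eta}{\xi}}-1)\,\nu(d\eta)\nu(d\xi)\right\}^{1/2}},
\end{equation}
where $\nu$ ranges over finite measures on $K$ that have bounded support and are not concentrated at the origin.

We obtain four results. First, for the simple order with arbitrary weights, the maximin power at noncentrality $\lambda$ is $\Phi(\lambda/\kappa-z_{1-\alpha})+o(1)$ whenever $\kappa\to\infty$. It is attained by a weighted sum of exponentials of the $k-1$ step contrasts. Second, for equal weights we compute $\kappa$ and the test explicitly, and find that the likelihood ratio test has maximin efficiency about $0.432$. Third, for every closed convex cone in every dimension, the smallest detectable noncentrality is of order $\kappa$. Fourth, we give the corresponding optimal bound for confidence regions and an EL version of the test.

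Several ingredients have earlier sources. Minimizing the second moment of a mixture likelihood ratio, and using the minimizer to build a test, is the method of Ingster and Suslina (2003), who apply it with product priors. Exponential averages of change-point statistics appear in Andrews and Ploberger (1994). Two steps here seem to be new. One is an inequality that replaces any monotone signal by a weighted family of single steps with the same total squared length (Lemma~\ref{lem:sweep}). The other is the converse to the second-moment method (Proposition~\ref{prop:converse}).

Section~2 states the results and proves the main theorems from a few lemmas. Section~3 discusses their scope. The remaining proofs are in Appendix~A.

\section{Maximin power under the order restriction}

Until Section~\ref{sec:el}, let $X_1,\ldots,X_n$ be i.i.d.\ $N_k(\mu,\Sigma)$, with $\Sigma$ known and positive definite. Let $\mu$ belong to a closed convex cone $\Theta$, and let $H=\Theta\cap(-\Theta)\neq\Theta$. For the simple order, $H$ is the line of constant vectors.

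Give $\R^k$ the inner product $nx^\top\Sigma^{-1}y$. Let $Y$, $\theta$ and $K$ be the projections of $\bar X$, $\mu$ and $\Theta$ on $H^\perp$, which we identify with Euclidean $\R^d$. Then
$$
Y=\theta+Z,\qquad Z\sim N_d(0,I),\qquad
\|\theta\|^2=\min_{\mu'\in H}n(\mu-\mu')^\top\Sigma^{-1}(\mu-\mu').
$$
If the $H$-component of $\mu$ is held fixed, the rest of the sample is only a source of randomization. It therefore suffices to consider tests $\phi(Y)\in[0,1]$. Define the minimum power and the maximin power by
$$
\underline\beta(\phi,\lambda)=\inf\{\E_\theta\phi:\theta\in K,\ \|\theta\|^2\geq\lambda\},
\qquad
\beta^*(\alpha,\lambda)=\sup_{\E_0\phi\leq\alpha}\underline\beta(\phi,\lambda).
$$
Throughout, $0<\alpha<1$, $\varphi$ and $\Phi$ are the standard normal density and cdf, and $z_q=\Phi^{-1}(q)$.

Write $L_\eta(y)=\exp(\ip{\eta}{y}-\|\eta\|^2/2)$, so that
\begin{equation}\label{eq:shift}
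\E\{L_\eta(Z)f(Z)\}=\E f(Z+\eta),\qquad
\Cov\{L_\eta(Z),L_\xi(Z)\}=e^{\ip{\eta}{\xi}}-1 .
\end{equation}
For a measure $\nu$ as in \eqref{eq:kappa}, put
$$
S_\nu(y)=\int\{L_\eta(y)-1\}\,\nu(d\eta),\qquad
V_\nu(\theta)=\int(e^{\ip{\eta}{\theta}}-1)\,\nu(d\eta),\qquad
\En(\nu)=\int V_\nu\,d\nu .
$$
Then $\E_\theta S_\nu(Y)=V_\nu(\theta)$, and $\En(\nu)$ is the null variance of $S_\nu(Y)$. Expanding the exponential gives
\begin{equation}\label{eq:series}
\En(\nu)=\sum_{r\geq1}\frac1{r!}\Big\|\int\eta^{\otimes r}\,\nu(d\eta)\Big\|^2 .
\end{equation}
The term $r=2$ shows that $\kappa^2\leq2d$. Equality holds for $K=\R^d$, as one sees by placing equal masses at $\pm\epsilon e_1,\ldots,\pm\epsilon e_d$ and letting $\epsilon\to0$. Thus $\kappa^2/2$ can be read as a number of degrees of freedom for testing.

A convex cone is closed under addition, so it supports compound Poisson priors. Both of our upper bounds on power start from the following identity for them.

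\begin{lemma}[Power along a Poisson path]\label{lem:poisson}
Let $(\Xi_t)$ be a compound Poisson process with jump intensity $\nu$, independent of $Z$. For a test $\phi$, put $\beta(t)=\E\phi(Z+\Xi_t)$. Then $\Xi_t\in K$ and
$$
\beta'(t)=\E\{S_\nu(Z)\,\phi(Z+\Xi_t)\}.
$$
\end{lemma}

\begin{proof}
The generator of the process gives
$$
\beta'(t)=\int\E\{\phi(Z+\Xi_t+\eta)-\phi(Z+\Xi_t)\}\,\nu(d\eta).
$$
Apply \eqref{eq:shift} conditionally on $\Xi_t$.
\end{proof}

\subsection{Exact reduction to single steps}\label{sec:steps}

In Sections~\ref{sec:steps}--\ref{sec:equal}, $\Theta=\{\mu_1\leq\cdots\leq\mu_k\}$ and
\begin{equation}\label{eq:cov}
\Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_k^2)+\sigma_0^2\mathbf 1\mathbf 1^\top,
\qquad \sigma_1,\ldots,\sigma_k>0 .
\end{equation}
The subject effect does not change the law of the contrasts, so we may take $\sigma_0=0$. Independent groups of unequal sizes lead to the same experiment.

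Give coordinate $l$ a weight proportional to $\sigma_l^{-2}$, and let $u_j$ be the fraction of the total weight carried by the first $j$ coordinates. For $1\leq j<k$, let $v_j$ be the unit vector proportional to $(\mathbf 1\{l>j\}-1+u_j)_{l\leq k}$. These vectors generate $K$, and we call their positive multiples \emph{steps}. The contrast $Y_j=\ip{v_j}{Y}$ is the standardized difference between the weighted means of the last $k-j$ and the first $j$ coordinates of $\bar X$.

Before normalization, the inner products are proportional to $u_i(1-u_j)$ for $i\leq j$. Hence
\begin{equation}\label{eq:rho}
\rho_{ij}:=\ip{v_i}{v_j}=e^{-|s_i-s_j|},\qquad s_j=\tfrac12\log\frac{u_j}{1-u_j}.
\end{equation}
Let $N$ be the number of integers $l$ for which $[l,l+1)$ contains some $s_j$. This is the effective number of means. For equal weights, $N\sim\log k$.

The next inequality allows a statistic built from steps to be evaluated at steps alone.

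\begin{lemma}[Reduction to steps]\label{lem:sweep}
Let $\theta=\sum_jb_jv_j\neq0$ with $b_j\geq0$, and put $m_j=\ip{\theta}{v_j}>0$. Then $\|\theta\|^2=\sum_jb_jm_j$, and for every step $\eta$,
$$
e^{\ip{\eta}{\theta}}-1\ \geq\ \sum_j\frac{b_j}{m_j}\left(e^{\ip{\eta}{m_jv_j}}-1\right).
$$
\end{lemma}

\begin{proof}
The first claim is immediate. Write $\eta=\tau v_i$. By \eqref{eq:rho}, $\rho_{ij}\rho_{jl}\leq\rho_{il}$, and hence $\rho_{ij}m_j\leq m_i$. Since $(e^x-1)/x$ is increasing,
$$
e^{\tau\rho_{ij}m_j}-1\leq\frac{\rho_{ij}m_j}{m_i}(e^{\tau m_i}-1).
$$
Multiply by $b_j/m_j$, sum over $j$, and use $\sum_jb_j\rho_{ij}=m_i$.
\end{proof}

As a consequence, the supremum in \eqref{eq:kappa} is attained on steps of bounded height, whatever the weights. For a measure $\nu$, write $M_r(j)=\int\ip{\eta}{v_j}^r\,\nu(d\eta)$.

\begin{lemma}[The optimal measure]\label{lem:optimal}
There is a measure $\nu^*=\sum_jw_j\delta_{\tau_jv_j}$, with $w_j\geq0$ and $\tau_j>0$, such that
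$$
V_{\nu^*}(\theta)\geq\|\theta\|^2\quad\text{for all }\theta\in K,
\qquad
\En(\nu^*)=\int\|\eta\|^2\,d\nu^*=\kappa^2 .
$$
There is an absolute constant $R$ such that $\tau_j\leq R$, $M_1(j)\leq R$ and $M_3(j)\geq1/R$ for all $j$. Moreover, $N/8\leq\kappa^2\leq644N$.
\end{lemma}

The proof, in Appendix~A, obtains $\nu^*$ by maximizing a concave quadratic functional. The associated statistic is
\begin{equation}\label{eq:stat}
S_{\nu^*}(Y)=\sum_{j=1}^{k-1}w_j\left\{\exp(\tau_jY_j-\tau_j^2/2)-1\right\}.
\end{equation}
It depends on neither $\alpha$ nor $\lambda$.

\subsection{Simple order with arbitrary weights}

Consider a sequence of designs, and for each of them a measure $\nu=\sum_jw_j\delta_{\tau_jv_j}$. We suppress the index of the sequence and write $S=S_\nu$, $V=V_\nu$ and $\sigma^2=\En(\nu)$. To cover $\nu^*$ together with simpler approximations to it, we impose three conditions.
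\begin{enumerate}[label=(C\arabic*),leftmargin=*,itemsep=2pt]
\item For a fixed $R<\infty$ and all $j$, $\tau_j\leq R$, $M_1(j)\leq R$ and $M_3(j)\geq1/R$.
\item $\sigma\to\infty$ and $\sigma^{-2}\int\|\eta\|^2\,d\nu\to1$.
\item For every $B<\infty$ and $\epsilon>0$, the number of indices $j$ such that $V(tv_j)<(1-\epsilon)t^2$ for some $t\in(0,B]$ stays bounded.
\end{enumerate}
By Lemma~\ref{lem:optimal}, $\nu^*$ satisfies (C1)--(C3) with $\sigma=\kappa$ whenever $N\to\infty$.

The next two lemmas, proved in Appendix~A, describe $S$ under the null hypothesis and under every ordered alternative. Put
\begin{equation}\label{eq:D}
D_\theta=S(Z+\theta)-S(Z)=\int L_\eta(Z)(e^{\ip{\eta}{\theta}}-1)\,\nu(d\eta).
\end{equation}
This is strictly positive for nonzero $\theta\in K$. In particular, $S$ increases strictly in the direction $v_1$, so $S(Y)$ has a continuous law.

\begin{lemma}[Null law]\label{lem:clt}
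Under (C1), there is a standard normal variable $U$, a function of $Z$, such that $\E|S(Z)-\sigma U|\leq C$. The constant $C$ depends only on $R$.
\end{lemma}

\begin{lemma}[Uniform shift]\label{lem:shift}
Under (C1) and (C3), if $\lambda\to\infty$, then for every $\epsilon>0$,
$$
\sup_{\theta\in K,\ \|\theta\|^2\geq\lambda}\Pp\{D_\theta<(1-\epsilon)\|\theta\|^2\}\to0 .
$$
\end{lemma}

Together with the Poisson identity, these facts determine the maximin power.

\begin{theorem}[Asymptotically maximin test]\label{thm:main}
Suppose that $N\to\infty$. Let $\nu$ be $\nu^*$, or any other sequence satisfying (C1)--(C3). Let $\phi_\nu$ reject when $S_\nu(Y)$ exceeds its null $1-\alpha$ quantile. Then $\sigma/\kappa\to1$ and, uniformly in $\lambda>0$,
$$
\beta^*(\alpha,\lambda)=\Phi\left(\frac{\lambda}{\kappa}-z_{1-\alpha}\right)+o(1),
\qquad
\underline\beta(\phi_\nu,\lambda)=\beta^*(\alpha,\lambda)+o(1).
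$$
\end{theorem}

\begin{proof}
Fix $x>0$, take $\lambda=x\sigma$, and write $z=z_{1-\alpha}$.

\medskip\noindent\emph{Step 1: the power of $\phi_\nu$.}
By Lemma~\ref{lem:clt}, $S(Z)/\sigma$ is asymptotically standard normal, and the critical value is $\sigma\{z+o(1)\}$. Since $S(Z+\theta)=S(Z)+D_\theta$, Lemma~\ref{lem:shift} gives
$$
\liminf\underline\beta(\phi_\nu,x\sigma)\geq\Phi(x-z).
$$

\medskip\noindent\emph{Step 2: no test does better.}
Let $\phi$ have level $\alpha$, let $\beta(t)$ be as in Lemma~\ref{lem:poisson}, and put $\psi=\varphi\circ\Phi^{-1}$. Among variables $G\in[0,1]$ with a given mean, $\E(UG)$ is maximized by the indicator of an upper tail of $U$. Thus $\E(UG)\leq\psi(\E G)$, and Lemmas~\ref{lem:poisson} and~\ref{lem:clt} yield
$$
\beta'(t)\leq\sigma\psi\{\beta(t)\}+C,\qquad\beta(0)\leq\alpha .
$$
Fix $\epsilon>0$. Put $t_0=(1+\epsilon)x/\sigma$ and $\bar\beta(t)=\Phi\{(1+\epsilon)\sigma t-z\}$. On $[0,t_0]$ the function $\psi(\bar\beta)$ is bounded below by a positive constant. For large $\sigma$, therefore,
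$$
\bar\beta'=(1+\epsilon)\sigma\psi(\bar\beta)>\sigma\psi(\bar\beta)+C .
$$
Since $\bar\beta(0)=\alpha$, the function $\beta$ cannot cross $\bar\beta$ from below. Hence $\beta(t_0)\leq\Phi\{(1+\epsilon)^2x-z\}$.

Steps have positive inner products, so $\|\Xi_{t_0}\|^2$ is at least the sum of the squared lengths of the jumps. By (C2), that sum has mean $t_0\int\|\eta\|^2d\nu\sim(1+\epsilon)x\sigma$. Its variance is at most $R^2$ times its mean. Consequently $\Pp(\|\Xi_{t_0}\|^2<x\sigma)\to0$. Because
\begin{equation}\label{eq:prior}
\underline\beta(\phi,\lambda)\leq\beta(t)+\Pp(\|\Xi_t\|^2<\lambda)\qquad\text{for all }t\geq0,
\end{equation}
letting $\epsilon\downarrow0$ gives $\limsup\beta^*(\alpha,x\sigma)\leq\Phi(x-z)$.

\medskip\noindent\emph{Step 3: uniformity.}
Both $\underline\beta(\phi_\nu,x\sigma)$ and $\beta^*(\alpha,x\sigma)$ now converge to $\Phi(x-z)$. They are nondecreasing in $x$ and take values in $[\alpha,1]$. The limit increases continuously from $\alpha$ to $1$, so the convergence is uniform in $x$. The same conclusion holds for $\nu^*$, with $\kappa$ in place of $\sigma$. Comparing the two expressions for $\beta^*$ shows that $\sigma/\kappa\to1$.
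\end{proof}

\subsection{Equal weights and the efficiency of the likelihood ratio test}\label{sec:equal}

When $\sigma_1=\cdots=\sigma_k$, the solution can be written down. Define
$$
I(u)=\int_{-\infty}^\infty\{\exp(ue^{-|s|})-1\}\,ds=2\sum_{r\geq1}\frac{u^r}{r\cdot r!},
\qquad c_*=\min_{u>0}\frac{I(u)}{u^2}.
$$
The function $I(u)/u^2$ is strictly convex. Its minimizer $u_*$ is the positive root of $I(u)=e^u-1$. Numerically,
$$
u_*\approx2.493,\qquad \tau_*:=u_*^{1/2}\approx1.579,\qquad c_*\approx1.786 .
$$
Put $\omega_j=k/\{2j(k-j)\}$ and $\nu^\circ=(c_*u_*)^{-1}\sum_j\omega_j\delta_{\tau_*v_j}$. The test $\phi^\circ=\phi_{\nu^\circ}$ rejects for large values of
\begin{equation}\label{eq:explicit}
\sum_{j=1}^{k-1}\frac{\exp(\tau_*Y_j)}{j(k-j)} .
\end{equation}
A Riemann-sum calculation, given in Appendix~A, shows that Theorem~\ref{thm:main} applies to it.

\begin{lemma}[Explicit weights]\label{lem:explicit}
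As $k\to\infty$, the measures $\nu^\circ$ satisfy (C1)--(C3), with $\sigma^2\sim(\log k)/c_*$.
\end{lemma}

We can now compare $\phi^\circ$ with the level-$\alpha$ likelihood ratio test $\phi^{\rm LR}$. That test is based on $T(Y)=\|\Pi_KY\|^2$, where $\Pi_K$ denotes projection on $K$.

\begin{theorem}[Exact constants]\label{thm:equal}
For equal weights, as $k\to\infty$ and uniformly in $\lambda>0$,
\begin{align*}
\beta^*(\alpha,\lambda)=\underline\beta(\phi^\circ,\lambda)+o(1)
&=\Phi\left\{\lambda\left(\frac{c_*}{\log k}\right)^{1/2}-z_{1-\alpha}\right\}+o(1),\\
\underline\beta(\phi^{\rm LR},\lambda)
&=\Phi\left\{\frac{\lambda}{(3\log k)^{1/2}}-z_{1-\alpha}\right\}+o(1).
\end{align*}
\end{theorem}

\begin{proof}
The first line follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:explicit}. The second is closely related to the power formula of Han, Sen and Shen (2022), and we give a direct argument.

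The chi-bar-square weights are the normalized Stirling numbers of the first kind (Chacko, 1963). Equivalently, $T(Z)$ has the law of $\sum_{i=2}^kB_iU_i^2$, where the $B_i$ are Bernoulli$(1/i)$, the $U_i$ are standard normal, and all are independent. Its mean is $\sum_{i=2}^k1/i$ and its variance is asymptotic to $3\log k$. By Lyapunov's theorem it is asymptotically normal.

Since $T(y)=\sup_{\xi\in K}\{2\ip{\xi}{y}-\|\xi\|^2\}$,
$$
T(Z+\theta)=\|\theta\|^2+2\ip{\theta}{Z}+Q_\theta,
\qquad Q_\theta=\sup_{h\in K-\theta}\{2\ip{h}{Z}-\|h\|^2\}.
$$
For $\theta\in K$ we have $K\subset K-\theta$, so $Q_\theta\geq T(Z)$. Also $\ip{\theta}{Z}=o_p(\|\theta\|^2)$ as $\|\theta\|\to\infty$. This gives the lower bound on the minimum power at $\lambda=x(3\log k)^{1/2}$, for each $x>0$.

For the upper bound, take $\theta=\lambda^{1/2}v_1$. Then $K-\theta\subset K+\R v_1$. The latter cone is the orthogonal sum of a line and the cone for $k-1$ ordered means. Hence
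$$
\E Q_\theta\leq1+\sum_{i=2}^{k-1}1/i\leq\E T(Z)+1,
$$
and $Q_\theta=T(Z)+O_p(1)$. Uniformity in $\lambda$ follows by monotonicity, as before.
\end{proof}

Noncentrality is proportional to $n$. The maximin efficiency of the likelihood ratio test is therefore
$$
(3c_*)^{-1/2}\approx0.432,
$$
at every level and every target power. In the limit, it needs about $2.31$ times as many observations as \eqref{eq:explicit} to give the same guarantee.

\subsection{Arbitrary order and arbitrary covariance}

For a general partial order or covariance matrix, the structure \eqref{eq:rho} is lost. The bound $V_\nu(\theta)\geq\|\theta\|^2$ then does not guarantee power, because a large mean can be produced by rare events. The following result overcomes this difficulty for any set of alternatives. For nonempty $A\subset\R^d$ and $q>0$, put
$$
\Gamma_q(A)=\inf_P\iint e^{\ip{\eta}{\xi}/q}\,P(d\eta)P(d\xi),
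$$
where $P$ ranges over finitely supported probability measures on $A$.

\begin{proposition}[Converse to the second-moment method]\label{prop:converse}
For every $A$ and every $q>2$, there is a test $\phi$ with
$$
\E_0\phi\leq\alpha,\qquad
\sup_{\theta\in A}\E_\theta(1-\phi)\leq\{\alpha\,\Gamma_q(A)\}^{-(q/2-1)} .
$$
\end{proposition}

The proof is in Appendix~A. For comparison, the usual Cauchy--Schwarz argument shows that no level-$\alpha$ test has minimum power above $\{\alpha\Gamma_1(A)\}^{1/2}$. Thus $\Gamma_1(A)\to\infty$ is necessary for both error probabilities to vanish. Since $\Gamma_q(q^{1/2}A)=\Gamma_1(A)$, the proposition shows that this condition is also sufficient once the sample size is multiplied by any $q>2$.

The constant $2$ cannot be reduced. For $A=\{ae_1,\ldots,ae_d\}$ we have $\Gamma_q(A)=1+(e^{a^2/q}-1)/d$, while the detection threshold is $a^2\sim2\log d$ (Ingster and Suslina, 2003). The same gap, a factor $\sqrt2$ in signal strength, has been met in particular spiked models; see Perry, Wein and Bandeira (2020).

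For cones, the proposition combines with Lemma~\ref{lem:poisson} to give matching bounds that do not involve the dimension.

\begin{theorem}[Every convex cone]\label{thm:cone}
For every closed convex cone $K\neq\{0\}$ in $\R^d$ and every $\lambda>0$,
$$
1-\frac{16}{\alpha}\left(\frac{\kappa}{\lambda}\right)^2
\ \leq\ \beta^*(\alpha,\lambda)\ \leq\
\alpha+6\left(\frac{\lambda}{\kappa}\right)^{1/6}.
$$
\end{theorem}

\begin{proof}
\emph{Step 1: a powerful test.}
Let $A=\{\theta\in K:\|\theta\|^2\geq\lambda\}$. Applying \eqref{eq:kappa} to the image of $P$ under $\eta\mapsto\eta/2$ gives $\Gamma_4(A)\geq1+\lambda^2/(16\kappa^2)$. Proposition~\ref{prop:converse} with $q=4$ proves the left inequality.

\medskip\noindent\emph{Step 2: shortening the jumps.}
Take any $\nu$, normalized so that $\En(\nu)=1$, and put $x=\lambda/\int\|\eta\|^2d\nu$. It suffices to prove $\beta^*\leq\alpha+6x^{1/6}$, and we may assume $x\leq1$. By \eqref{eq:series},
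\begin{equation}\label{eq:three}
\Big\|\int\eta\,d\nu\Big\|\leq1,\qquad
\iint\ip{\eta}{\xi}^2\,d\nu\,d\nu\leq2,\qquad
\iint(\cosh\ip{\eta}{\xi}-1)\,d\nu\,d\nu\leq1 .
\end{equation}
Let $c(\eta)=\min(1,\lambda^{1/2}/\|\eta\|)$, and let $\tilde\nu$ be the image of $c^{-2}\nu$ under $\eta\mapsto c(\eta)\eta$. This measure is supported on $\{\eta\in K:\|\eta\|^2\leq\lambda\}$, and $\int\|\eta\|^2d\tilde\nu=\lambda/x$. It satisfies the last bound in \eqref{eq:three}, because $\cosh(ay)-1\leq a^2(\cosh y-1)$ for $0\leq a\leq1$.

The measure $\nu_1=(c^{-2}-c^{-1})\nu$ has mass at most $1/x$, and $\int\eta\,d\tilde\nu=\int\eta\,d\nu+\int c\eta\,d\nu_1$. By Cauchy--Schwarz and \eqref{eq:three},
$$
\Big\|\int c\eta\,d\nu_1\Big\|^2
\leq\frac1x\left\{\iint c(\eta)^2c(\xi)^2\ip{\eta}{\xi}^2\,d\nu_1\,d\nu_1\right\}^{1/2}
\leq\frac{\sqrt2}{x}.
$$
Since $e^y-1\leq y+2(\cosh y-1)$, we obtain
$$
\En(\tilde\nu)\leq(1+2^{1/4})^2/x+2\leq7/x .
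$$
Apply Lemma~\ref{lem:poisson} to $\tilde\nu$ and a level-$\alpha$ test. As $S_{\tilde\nu}(Z)$ has mean zero, $\beta'(t)\leq\frac12\E|S_{\tilde\nu}(Z)|$. Hence $\beta(t)\leq\alpha+1.5\,tx^{-1/2}$.

\medskip\noindent\emph{Step 3: the prior stays away from the origin.}
We use the characteristic-function method for concentration functions (Esseen, 1968):
\begin{align*}
\Pp(\|\Xi_t\|^2<\lambda)
&\leq e^{1/2}\,\E e^{-\|\Xi_t\|^2/(2\lambda)}
=e^{1/2}\,\E e^{i\ip{Z}{\Xi_t}/\sqrt\lambda}\\
&\leq e^{1/2}\,\E\exp\left[-t\int\{1-\cos(\ip{Z}{\eta}/\sqrt\lambda)\}\,\tilde\nu(d\eta)\right]\\
&\leq e^{1/2}\sup_{0<a\leq1}\E\exp\left\{-\frac tx\cdot\frac{1-\cos(aU)}{a^2}\right\}.
\end{align*}
Here $U\sim N(0,1)$, and the last line is Jensen's inequality for the probability measure $(x/\lambda)\|\eta\|^2\tilde\nu(d\eta)$.

Let $U'\in[-\pi/a,\pi/a)$ be $U$ reduced modulo $2\pi/a$. Then $\{1-\cos(aU)\}/a^2\geq U'^2/5$. By unimodality, the density of $U'$ is at most $\varphi(0)+a/(2\pi)<0.56$. Therefore
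$$
\Pp(\|\Xi_t\|^2<\lambda)\leq0.56\,e^{1/2}(5\pi x/t)^{1/2}\leq4(x/t)^{1/2}.
$$
Taking $t=x^{2/3}$ in \eqref{eq:prior} completes the proof.
\end{proof}

\subsection{Confidence regions}

We return to the simple order with covariance \eqref{eq:cov}. When the means are equal, a confidence region should rule out large effects. For a region $C=C(Y)\subset K$, let
$$
\varrho(C)=\sup\{\|\theta\|^2:\theta\in C\}
$$
be the largest noncentrality that it retains. We assume this is measurable and put $\varrho(\emptyset)=0$. Let $q_\theta$ be the $\alpha$ quantile of $S_{\nu^*}(Y)$ under $\theta$. The region
$$
C^*=\{\theta\in K:S_{\nu^*}(Y)\geq q_\theta\}
$$
has coverage exactly $1-\alpha$ at every $\theta\in K$, whether on, near or far from the boundary.

\begin{theorem}[Optimal exclusion of large effects]\label{thm:region}
Suppose that $N\to\infty$. If the regions $C$ have coverage at least $1-\alpha$ throughout $K$, then for every $x>0$,
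$$
\liminf\Pp_0\{\varrho(C)\geq x\kappa\}\geq\Phi(z_{1-\alpha}-x).
$$
For $C^*$, the probability converges to this bound.
\end{theorem}

\begin{proof}
Write $z=z_{1-\alpha}$. The test $\mathbf 1\{\varrho(C)\geq x\kappa\}$ has power at least $1-\alpha$ whenever $\|\theta\|^2\geq x\kappa$. Suppose that along a subsequence its size is at most some $a\in(0,\Phi(z-x))$. Theorem~\ref{thm:main} then bounds its limiting minimum power by $\Phi(x+z_a)<1-\alpha$, a contradiction.

For $C^*$, take $0<x'<x$ and $y<x'-z$. By Lemmas~\ref{lem:clt} and~\ref{lem:shift}, uniformly over $\theta\in K$ with $\|\theta\|^2\geq x'\kappa$,
$$
\Pp_\theta\{S_{\nu^*}(Y)\leq y\kappa\}\leq\Phi(y-x')+o(1).
$$
As $\Phi(y-x')<\alpha$, eventually $q_\theta>y\kappa$ for all these $\theta$. Thus $\varrho(C^*)\geq x\kappa$ implies $S_{\nu^*}(Y)>y\kappa$, an event whose null probability tends to $\Phi(-y)$. Let $x'\uparrow x$ and $y\uparrow x-z$.
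\end{proof}

With equal weights and equal means, $\varrho(C^*)=O_p\{(\log k)^{1/2}\}$. A likelihood ratio region contains the constrained maximizer $\Pi_KY$, so it has
$$
\varrho\geq T(Y)=\{1+o_p(1)\}\log k .
$$
By this criterion it is inefficient by an unbounded factor, and no choice of nonnegative critical values can remove the loss.

\subsection{An empirical likelihood version}\label{sec:el}

The statistic \eqref{eq:stat} involves one contrast at a time. The scalar reduction used by Garg (2026) for a single paired difference therefore suffices to remove the normality assumption.

For each observation, form the weighted mean of its last $k-j$ coordinates minus that of its first $j$. Let $r_{nj}$ be the signed root of the scalar EL statistic for the hypothesis that this difference has mean zero. Let $T_n$ be El Barmi's EL statistic for $H$ against $\Theta$. Each may be defined arbitrarily when its empirical likelihood is infeasible.

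\begin{proposition}[Local limits]\label{prop:el}
Fix $k$ and $h\in\Theta$. Let $X_{ni}=\mu_n+\varepsilon_{ni}$ with $\mu_n=m\mathbf 1+h/\sqrt n$. Suppose that the errors are i.i.d.\ from a fixed law with mean zero, covariance \eqref{eq:cov} and finite third moments. Let $Y\sim N_d(\theta,I)$, where $\theta$ is the standardized parameter of $\mu_n$, which does not depend on $n$. Then
$$
(r_{nj})_{j<k}\ \xrightarrow{d}\ (Y_j)_{j<k},\qquad T_n\ \xrightarrow{d}\ T(Y).
$$
\end{proposition}

\begin{proof}
Let $\ell_n$ be minus twice the log EL ratio for the mean, and put $\Delta_n=\sqrt n(\bar X-\mu_n)$. The standard expansion (Owen, 1990; see also Garg, 2026, Lemma~2.3) states that
$$
\ell_n(\mu_n+u/\sqrt n)=(\Delta_n-u)^\top\Sigma^{-1}(\Delta_n-u)+o_p(1),
$$
uniformly over bounded $u$. Its scalar case shows that $r_{nj}$ is the standardized sample contrast plus $o_p(1)$. The central limit theorem gives the first claim.

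The function $\ell_n$ is convex and the quadratic is positive definite. Hence the minimizers of $\ell_n$ over the convex sets $H$ and $\Theta$ lie within $O_p(n^{-1/2})$ of $\mu_n$. Both minima may therefore be computed from the quadratic up to $o_p(1)$, which gives the second claim.
\end{proof}

Replacing $Y_j$ by $r_{nj}$ in \eqref{eq:stat} or \eqref{eq:explicit} thus gives an asymptotically valid EL test with the same local power function. For equal weights it needs no knowledge of the error variance or of the subject effect. Letting first $n\to\infty$ and then $k\to\infty$, this test attains the maximin bound of the Gaussian submodel, while El Barmi's test has efficiency $(3c_*)^{-1/2}$.

\section{Discussion}

For detecting departures from equality, the value of an order restriction is measured by $\kappa$. With $k$ unrestricted means, $\kappa^2/2=k-1$. With a simple order and equal weights, $\kappa^2/2$ is asymptotically about $0.28\log k$. In its worst case, the chi-bar-square test behaves like a chi-square test with $1.5\log k$ degrees of freedom. Likelihood ratios therefore leave part of the information in the ordering unused. The least favourable prior shows which signals are hard: many small steps, of standardized height about $1.58$, scattered uniformly on the logit scale of the index.

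Theorem~\ref{thm:cone} holds in every dimension, but its constants are crude and its test need not be easy to compute. The exact results are limits governed by $\kappa$, which grows only like $(\log k)^{1/2}$ for equal weights. They do not show that \eqref{eq:explicit} is preferable for a handful of means, and we report no simulations. They concern minimum power, so the likelihood ratio test may still be better at particular alternatives. Likewise, $C^*$ is designed to exclude large effects and should be intersected with a conventional region when location also matters. Exact constants for other orders, and an EL theory in which $k$ grows with $n$, are not addressed here.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. \emph{Ann. Math. Statist.} 34, 1347--1369.
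\item Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica} 62, 1383--1414.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14, 187--214.
\item Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). \emph{Statistical Inference under Order Restrictions}. Wiley.
\item Bartholomew, D. J. (1959). A test of homogeneity for ordered alternatives. \emph{Biometrika} 46, 36--48.
\item Chacko, V. J. (1963). Testing homogeneity against ordered alternatives. \emph{Ann. Math. Statist.} 34, 945--956.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item El Barmi, H. (1996). Empirical likelihood ratio test for or against a set of inequality constraints. \emph{J. Statist. Plann. Inference} 55, 191--204.
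\item Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\item Garg, N. (2026). Empirical likelihood confidence regions for ordered bivariate means. arXiv:2608.12174.
\item Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. \emph{Ann. Statist.} 50, 376--406.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
\item Perry, A., Wein, A. S. and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 230--264.
\item Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.
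\item Schaafsma, W. and Smid, L. J. (1966). Most stringent somewhere most powerful tests against alternatives restricted by a number of linear inequalities. \emph{Ann. Math. Statist.} 37, 1161--1172.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\item van Zwet, W. R. and Oosterhoff, J. (1967). On the combination of independent test statistics. \emph{Ann. Math. Statist.} 38, 659--680.
\item Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.} 47, 994--1024.
\end{list}

\appendix
\section{Appendix A}

\subsection{Proof of Lemma~\ref{lem:optimal}}

Fix $B\geq100$. Over finite measures $a$ on $\{1,\ldots,k-1\}\times[0,B]$, maximize
$$
2\int\tau\,a(dj,d\tau)-\iint\frac{e^{\tau\tau'\rho_{ij}}-1}{\tau\tau'}\,a(di,d\tau')\,a(dj,d\tau),
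$$
where the kernel equals $\rho_{ij}$ when $\tau\tau'=0$. The kernel is continuous and at least $\min\rho_{ij}>0$. The total mass can therefore be restricted to a bounded range, and a maximizer $a$ exists by weak compactness. It is nonzero, since a small mass at a positive $\tau$ gives a positive value.

Adding a small point mass at $(j,t)$ shows that
$$
\int\frac{e^{t\tau\rho_{ij}}-1}{t\tau}\,a(di,d\tau)\geq t\qquad(0\leq t\leq B).
$$
Multiplying $a$ by constants near one shows that both sides have the same $a$-integral. By continuity, equality holds on the support of $a$. The left side is at least $\int\rho_{ij}\,a(di,d\tau)>0$, so the support is bounded away from $\tau=0$.

Let $\nu^*$ be the image of $\tau^{-1}a$ under $(j,\tau)\mapsto\tau v_j$, and write $V=V_{\nu^*}$. We have shown that
$$
h_j(t):=\frac{V(tv_j)}{t^2}=\sum_{r\geq1}\frac{M_r(j)\,t^{r-2}}{r!}\geq1\qquad(0<t\leq B),
$$
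with equality on the support. Each $h_j$ is strictly convex, so there is at most one support point $\tau_j$ for each $j$. Thus $\nu^*=\sum_jw_j\delta_{\tau_jv_j}$, where we set $\tau_j=1$ if $w_j=0$.

\medskip\noindent\emph{Bounds on the heights.}
Suppose that $w_j>0$, and put $p_r=M_r(j)\tau_j^{r-2}/r!$, so that $\sum_rp_r=1$. Since $\tau_j$ minimizes $h_j$ on $(0,B]$, we have $h_j'(\tau_j)\leq0$. This gives $\sum_{r\geq3}p_r\leq p_1$. The inequality $M_2^2\leq M_1M_3$ gives $p_2^2\leq\frac32p_1p_3\leq\frac32p_1^2$. Hence $1\leq4p_1$. As also $p_1,p_2\leq1$,
\begin{equation}\label{eq:heights}
M_1(j)\leq\tau_j\leq4M_1(j),\qquad M_2(j)\leq2\qquad\text{whenever }w_j>0 .
\end{equation}

Put $a_i=w_i\tau_i$, so that $M_1(j)=\sum_ia_i\rho_{ij}$. Let $J$ be an interval of length one with $a_J:=\sum_{s_i\in J}a_i>0$. If $s_i\in J$ and $w_i>0$, then \eqref{eq:heights} gives $\tau_i\geq e^{-1}a_J$. Choosing $j$ with $s_j\in J$ and $w_j>0$, we get
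$$
2\geq M_2(j)=\sum_ia_i\tau_i\rho_{ij}^2\geq e^{-3}a_J^2 .
$$
Thus $a_J\leq7$. Summing over unit intervals on each side of $s_j$ gives
$$
M_1(j)\leq14/(1-e^{-1})\leq23\qquad\text{for every }j .
$$
By \eqref{eq:heights}, $\tau_j\leq92$.

\medskip\noindent\emph{Extension to the whole cone.}
The last bound does not depend on $B$. A maximizer for $B=100$ is therefore a maximizer for every larger $B$, and it satisfies $V(tv_j)\geq t^2$ for all $t>0$. By Lemma~\ref{lem:sweep}, for nonzero $\theta\in K$,
$$
V(\theta)\geq\sum_j\frac{b_j}{m_j}V(m_jv_j)\geq\sum_jb_jm_j=\|\theta\|^2 .
$$
Equality on the support gives $\En(\nu^*)=\int\|\eta\|^2d\nu^*$. For any other $\nu$,
$$
\int\|\eta\|^2d\nu\leq\int V\,d\nu=\Cov\{S_{\nu^*}(Z),S_\nu(Z)\}\leq\{\En(\nu^*)\En(\nu)\}^{1/2}.
$$
It follows that $\kappa^2=\En(\nu^*)$.

\medskip\noindent\emph{Remaining bounds.}
Take $t=46$ and any $j$. Since $e^y-1-y\leq y^2e^y/2$ for $y\geq0$,
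$$
t^2/2\leq V(tv_j)-tM_1(j)\leq(t^2/2)e^{92t}M_2(j).
$$
So $M_2(j)$, and with it $M_3(j)\geq M_2(j)^2/M_1(j)$, is bounded below by a positive absolute constant.

Next, $\kappa^2=\sum_ja_j\tau_j\leq92\cdot7N$. For the reverse bound, choose one $s_j$ in each of the $N$ occupied intervals, and let $\nu$ put unit mass at the corresponding vectors $v_j$. Then $\int\|\eta\|^2d\nu=N$ and
$$
\En(\nu)\leq(e-1)\{1+2/(1-e^{-1})\}N\leq8N .
$$
Hence $\kappa^2\geq N/8$.\qed

\subsection{Proof of Lemma~\ref{lem:clt}}

We use Stein's method with a coupling of size-bias type. By (C1), $0\leq V(\eta)\leq\bar V:=R^2e^{R^2}$ on the support of $\nu$. Put $W=S(Z)/\sigma$. By Chen, Goldstein and Shao (2011, Lemma~2.4), the Wasserstein distance from $W$ to $N(0,1)$ is at most the supremum of $|\E\{Wf(W)-f'(W)\}|$ over bounded $f$ with $|f'|\leq1$ and $|f''|\leq2$.

For such $f$, \eqref{eq:shift} and Taylor's formula give
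$$
\E\{Wf(W)\}=\frac1\sigma\int\E\{f(W+D_\eta/\sigma)-f(W)\}\,\nu(d\eta)=\E\{f'(W)G\}+\delta,
$$
where, by \eqref{eq:D},
$$
G=\sigma^{-2}\int L_\xi(Z)V(\xi)\,\nu(d\xi),\qquad
|\delta|\leq\sigma^{-3}\int\E D_\eta^2\,\nu(d\eta).
$$
We have $\E G=1$. The covariances in \eqref{eq:shift} are nonnegative for steps, so $\Var G\leq\bar V^2/\sigma^2$. Also $\E D_\eta^2\leq e^{R^2}V(\eta)^2$, which gives $|\delta|\leq e^{R^2}\bar V/\sigma$.

The Wasserstein distance is therefore at most $\bar V(1+e^{R^2})/\sigma$. Since $W$ has a continuous law, the quantile coupling attains this distance with $U$ a function of $W$.\qed

\subsection{Proof of Lemma~\ref{lem:shift}}

In the notation of Lemma~\ref{lem:sweep}, that lemma and \eqref{eq:D} give
$$
D_\theta\geq\sum_j\frac{b_j}{m_j}D_{m_jv_j}.
$$
Fix $B<\infty$ and $\epsilon\in(0,1)$. Let $J_1=\{j:m_j>B\}$. Among the other indices, let $J_3$ contain those counted in (C3), and let $J_2$ contain the rest. Let $D^{(l)}$ be the part of the last sum indexed by $J_l$, and put $\lambda_l=\sum_{J_l}b_jm_j$. Then $D^{(l)}\geq0$ and $\lambda_1+\lambda_2+\lambda_3=\|\theta\|^2$. Since $b_j\leq m_j$, we have $\lambda_3\leq B^2|J_3|=O(1)$.

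\medskip\noindent\emph{High steps.}
The ratio $D_{tv_j}/V(tv_j)$ is an average of the variables $L_\eta(Z)$, and $\E\{1/L_\eta(Z)\}\leq e^{R^2}$. Also $V(tv_j)\geq t^3M_3(j)/6$. The inequalities of Markov and Jensen give
$$
\Pp(D_{tv_j}<t^2)\leq\frac{t^2e^{R^2}}{V(tv_j)}\leq\frac{6Re^{R^2}}{t}.
$$
Because $\lambda_1-D^{(1)}\leq\sum_{J_1}b_jm_j\mathbf 1\{D_{m_jv_j}<m_j^2\}$, another use of Markov's inequality gives
$$
\Pp\{D^{(1)}<\lambda_1-\epsilon\|\theta\|^2\}\leq\frac{6Re^{R^2}}{\epsilon B}.
$$

\medskip\noindent\emph{Low steps.}
We can write $D^{(2)}=\int L_\eta(Z)g(\eta)\,\nu(d\eta)$, where
$$
0\leq g(\tau_iv_i)=\sum_{j\in J_2}\frac{b_j}{m_j}(e^{\tau_im_j\rho_{ij}}-1)\leq Re^{RB}\sum_{j\in J_2}b_j\rho_{ij}.
$$
Let $j_0$ be the largest element of $J_2$ not exceeding $i$, if there is one. For $j\leq j_0$ we have $\rho_{ij}\leq\rho_{j_0j}$. The terms with $j\leq i$ therefore contribute at most $m_{j_0}\leq B$ to the last sum. The same argument applies to $j>i$. Thus $g\leq\bar g:=2RBe^{RB}$ on the support of $\nu$.

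Put $m=\E D^{(2)}$. The definition of $J_2$ gives $m\geq(1-\epsilon)\lambda_2$. With $\bar V$ as in the preceding proof, $\Var D^{(2)}\leq\bar g\int gV\,d\nu\leq\bar g\bar Vm$. By Chebyshev's inequality,
$$
\Pp\{D^{(2)}<(1-\epsilon)m-\epsilon\|\theta\|^2\}
\leq\frac{\bar g\bar Vm}{\epsilon^2(m+\|\theta\|^2)^2}\leq\frac{\bar g\bar V}{\epsilon^2\lambda}\to0 .
$$
Outside this event, $D^{(2)}\geq\lambda_2-3\epsilon\|\theta\|^2$.

Combining the three sets of indices, we obtain
$$
\limsup\ \sup_\theta\Pp\{D_\theta<(1-5\epsilon)\|\theta\|^2\}\leq\frac{6Re^{R^2}}{\epsilon B}.
$$
Letting $B\to\infty$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:explicit}}

Put $P_r(j)=\sum_i\omega_i\rho_{ij}^r$, so that $M_r(j)=\tau_*^rP_r(j)/(c_*u_*)$. Let $s(x)=\frac12\log\{x/(k-x)\}$. The cells $J_i=[s(i-\frac12),s(i+\frac12)]$ contain the points $s_i=s(i)$ and tile an interval of length $\log(2k-1)$.

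The sequence $i\log\{(2i+1)/(2i-1)\}$ decreases from $\log3$ to $1$, and $\omega_i=\frac12\{i^{-1}+(k-i)^{-1}\}$. Hence
$$
\omega_i\leq|J_i|\leq\omega_i\log3\leq\log3 .
$$
Comparison with the integral of $e^{-r|s-s_j|}$ over the union of the cells shows that $P_1(j)$ is bounded above, and $P_3(j)$ is bounded below, by positive absolute constants. This proves (C1).

Now let $\min(j,k-j)\to\infty$. We have $\min(i,k-i)=k/(1+e^{2|s_i|})$. It follows that the distance from $s_j$ to the ends of the tiled interval diverges, and that $\min(i,k-i)\to\infty$ uniformly over $s_i$ within any fixed distance of $s_j$. For those $i$, $|J_i|\to0$ and $|J_i|/\omega_i\to1$. Distant cells contribute little, by the same integral comparison. Therefore $P_r(j)\to2/r$ for each $r$. Since $P_r\leq P_1$ is bounded,
$$
\frac{V(tv_j)}{t}=\frac1{c_*u_*}\sum_{r\geq1}\frac{\tau_*^rt^{r-1}P_r(j)}{r!}
\ \longrightarrow\ \frac{I(\tau_*t)}{c_*u_*t},
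$$
uniformly in $0<t\leq B$. The limit is bounded away from zero, and it is at least $t$ by the definition of $c_*$. The indices counted in (C3) therefore have $\min(j,k-j)$ bounded, which proves (C3).

Finally, $V(\tau_*v_j)$ is bounded and tends to $I(u_*)/(c_*u_*)=u_*$ in the same limit. As $\omega_j\leq1$ and $\sum_j\omega_j\sim\log k$,
$$
\sigma^2=\frac1{c_*u_*}\sum_j\omega_jV(\tau_*v_j)\sim\frac1{c_*}\sum_j\omega_j=\int\|\eta\|^2d\nu^\circ\sim\frac{\log k}{c_*}.
$$
This proves (C2).\qed

\subsection{Proof of Proposition~\ref{prop:converse}}

The set of tests is weak-$*$ compact, and each map $\phi\mapsto\E_\theta\phi$ is weak-$*$ continuous. Passing to a subset of $A$ can only increase $\Gamma_q$. By the finite intersection property, we may assume that $A$ is finite.

Let $P$ attain $\Gamma=\Gamma_q(A)$, and define the entire function
$$
F(z)=\int e^{z\cdot\eta/q}\,P(d\eta),\qquad z\in\mathbb C^d,
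$$
where $z\cdot\eta=\sum_lz_l\eta_l$. Moving $P$ towards a point mass cannot decrease the double integral, so
\begin{equation}\label{eq:F}
F(\theta)\geq\Gamma\qquad(\theta\in A).
\end{equation}

Let $Z'$ be an independent copy of $Z$, let $W=Z+iZ'$, and let $W'$ be an independent copy of $W$. For $u,v\in\mathbb C^d$,
\begin{equation}\label{eq:complex}
\E\exp(u\cdot W+v\cdot\overline W)=\exp(2u\cdot v).
\end{equation}
Put $s=q/2-1>0$ and
$$
G(z)=\Gamma^{-1}\,\E|F(z+\sqrt s\,W')|^2 .
$$
The test draws $Z'$ and rejects when $G(Y+iZ')>1/\alpha$.

\medskip\noindent\emph{Level.}
Under the null hypothesis, $Y+iZ'=W$. Since $1+s=q/2$, \eqref{eq:complex} gives
$$
\E G(W)=\Gamma^{-1}\E|F(\sqrt{1+s}\,W)|^2
=\Gamma^{-1}\iint e^{2(1+s)\ip{\eta}{\xi}/q^2}\,dP\,dP=1 .
$$
By Markov's inequality, the level is at most $\alpha$.

\medskip\noindent\emph{Power.}
Fix $\theta\in A$. For each $w$, the function $\zeta\mapsto\log|F(\theta+\zeta w)|$ is subharmonic on $\mathbb C$. The law of $W$ is unchanged by multiplication by a complex number of modulus one, and $\log^+|F|$ grows at most linearly. Averaging over the unit circle and using \eqref{eq:F}, we get
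\begin{equation}\label{eq:jensen}
\E\log|F(\theta+W)|^2\geq2\log\Gamma .
\end{equation}

Next, applying \eqref{eq:complex} to each exponential in $F$ gives the reproducing formula of Bargmann (1961):
$$
F(z+h)=\E\left[F(z+\sqrt s\,W')\exp\{h\cdot\overline{W'}/(2\sqrt s)\}\right].
$$
By Cauchy--Schwarz and \eqref{eq:complex},
\begin{equation}\label{eq:pointwise}
|F(z+h)|^2\leq\Gamma\,G(z)\,e^{\|h\|^2/(2s)} .
\end{equation}

Let $E=\{w:G(\theta+w)\leq1/\alpha\}$. The type II error at $\theta$ is $p=\Pp(W\in E)$, and we may assume $p>0$. By \eqref{eq:pointwise}, for every $w$,
$$
\log|F(\theta+w)|^2\leq\log(\Gamma/\alpha)+\frac{\dist(w,E)^2}{2s}.
$$
The vector $W$ is standard Gaussian in $\R^{2d}$. Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance from any law to the standard Gaussian law is at most twice its relative entropy with respect to that law. Applied to the law of $W$ given $W\in E$, it yields
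$$
\E\dist(W,E)^2\leq2\log(1/p).
$$
Together with \eqref{eq:jensen}, this gives
$$
2\log\Gamma\leq\log(\Gamma/\alpha)+s^{-1}\log(1/p),
$$
that is, $p\leq(\alpha\Gamma)^{-s}$.\qed

\end{document}
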